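\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}(\Omega)}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Short Proof of the Concavification Theorem\\ for Ambiguous Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of \citet{cheng2021} that the value of ambiguous persuasion is a concave closure evaluated at the prior. The assumptions are the original ones: finitely many states, a full-support prior, a compact action set, continuous payoffs, maxmin players and full Bayesian updating. The proof uses one explicit ambiguous device and one supporting hyperplane. The value is the supremum over devices with finitely many messages, and an example shows that it need not be attained.
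\end{abstract}

\section{Introduction}

\citet*{bll2019} (BLL below) study a sender who commits to a set of information structures rather than to a single one. Both players maximize worst-case expected utility \citep{gs1989}, and the receiver updates each structure in the set by Bayes' rule \citep{pires2002}. BLL express the sender's value through a concave closure in a space of higher dimension. \citet{cheng2021} finds that an ordinary concave closure on the simplex of beliefs is enough, as in \citet{kg2011}. The function to be concavified assigns to a belief $p$ the sender's best payoff at $p$ when she may give the receiver any closed convex set of beliefs that contains $p$.

The main task in proving this theorem is to give the receiver prescribed sets of beliefs while the sender's worst-case payoff is governed by one chosen point of each set. Cheng approaches it through distributions over sets of posteriors. A special class of these distributions is implemented first. Each posterior is then split further, and the new messages are permuted in all possible ways.

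The present note replaces these steps with one formula. With probability $1-\eps$, the sender uses an ordinary device that induces the chosen points, and attaches to its message the outcome of a coin of unknown bias. With the remaining probability she uses a device whose posteriors range over the prescribed sets. Whichever side of the coin the receiver is shown, he cannot rule out that the coin never lands on that side, so that his message came from the rare device. He therefore entertains the whole prescribed set, however small $\eps$ is. He acts alike on both sides, so the bias drops out of the sender's payoff.

Several ingredients are borrowed. Hedging by \emph{synonyms}, that is, distinct messages with the same set of posteriors, is due to BLL. So, as I recall their argument, is the idea of placing almost all weight on the device that the sender prefers. Ambiguous devices were used to spread beliefs earlier by \citet{br2014}, and the splitting of a prior into posteriors goes back to \citet{am1995}. The value function, the choice of one point from each set, and the calculation behind the upper bound are Cheng's. What I add is the device \eqref{device}. It is affine in its parameters, so its properties can be read off, and it treats every closed convex set and every point of that set alike. This includes boundary points, where Cheng's further splitting can be impossible (Example \ref{example}).

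Section \ref{result} presents the model and the theorem. Section \ref{construction} gives the device and the proof.

\section{The Main Result}\label{result}

\subsection{Setup}

The state space $\Omega$ is finite, and the common prior $p_0\in\Delta(\Omega)$ has full support. The action set $A$ is compact. The payoffs $u_S,u_R:A\times\Omega\to\R$ of the sender and the receiver are continuous, and $B=\max|u_S|$. For a mixed action $f\in\Delta(A)$ and a vector $x\in\R^\Omega$, write
\[
u_j(f,x)=\sum_{\omega}x(\omega)\int_A u_j(a,\omega)\,f(da),\qquad j\in\{S,R\}.
\]
This expression is linear in $x$. Let $\K$ be the family of nonempty closed convex subsets of $\Delta(\Omega)$. A receiver with beliefs $P\in\K$ chooses from
\[
\bar f(P)=\operatorname*{arg\,max}_{f\in\Delta(A)}\ \min_{p\in P}u_R(f,p),
\]
which is nonempty and compact in the weak topology.

A \emph{probabilistic device} with a finite message set $M$ is a map $\pi:\Omega\to\Delta(M)$. I record it by the joint probabilities $x_m^\pi(\omega)=p_0(\omega)\pi(m|\omega)$. Under this invertible linear change of coordinates, a device is simply a family of nonnegative vectors $(x_m)_{m\in M}$ with sum $p_0$. The probability of message $m$ is the total mass $\tau_\pi(m)$ of $x_m^\pi$. When it is positive, the posterior is $p_m^\pi=x_m^\pi/\tau_\pi(m)$.

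An \emph{ambiguous device} $\Pi$ is a nonempty closed convex set of probabilistic devices that all use the same messages with positive probability. Unused messages are discarded. After message $m$, the receiver's beliefs are
\[
P_m^\Pi=\{p_m^\pi:\pi\in\Pi\}.
\]
This set belongs to $\K$, being the normalization of a compact convex set of nonzero nonnegative vectors. The receiver's optimal responses form the set $F(\Pi)=\prod_m\bar f(P_m^\Pi)$. Under $\pi$, a response $\mathbf f=(f_m)_m$ pays the sender
\[
U(\pi,\mathbf f)=\sum_m u_S(f_m,x_m^\pi)=\sum_m\tau_\pi(m)\,u_S(f_m,p_m^\pi).
\]

Ties can be broken in the sender's favor in two ways:
\[
V(\Pi)=\min_{\pi\in\Pi}\ \max_{\mathbf f\in F(\Pi)}U(\pi,\mathbf f),
\qquad
W(\Pi)=\max_{\mathbf f\in F(\Pi)}\ \min_{\pi\in\Pi}U(\pi,\mathbf f).
\]
The first is the value of a device in \citet[Section 3.4]{cheng2021}. The second requires the receiver to use one response for all $\pi$, so $W(\Pi)\le V(\Pi)$. The proof covers both at once. The \emph{value of optimal ambiguous persuasion} is the supremum over all finite message sets and all ambiguous devices on them.

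\subsection{The Concavification}

Cheng's value function and its concave closure are\footnote{The display defining $v$ in \citet{cheng2021} has $u_R$ in place of $u_S$, a misprint, as the proof there shows. It also has a maximum in place of the supremum. The two agree, as verified in the proof of Corollary \ref{bayesian}.}
\begin{align*}
v(p)&=\sup\{u_S(f,p):\ p\in P\in\K,\ f\in\bar f(P)\},\\
\hat v(p)&=\inf\{H(p):\ H\text{ is affine on }\Delta(\Omega),\ H\ge v\}.
\end{align*}

\begin{theorem}[\citealp{cheng2021}]\label{concave}
In the model above, the value of optimal ambiguous persuasion is $\hat v(p_0)$ under either tie-breaking rule:
\[
\sup_\Pi V(\Pi)=\sup_\Pi W(\Pi)=\hat v(p_0).
\]
\end{theorem}

The value can therefore be computed from a Bayesian persuasion program.

\begin{corollary}[\citealp{cheng2021}]\label{bayesian}
The value in Theorem \ref{concave} is the maximum of $\mathbb E_\tau[v(p)]$ over all $\tau\in\Delta(\Delta(\Omega))$ with mean $p_0$.
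\end{corollary}

Although this program has a solution, the suprema over devices in the theorem cannot be replaced by maxima. An approximation is thus unavoidable in the proof.

\begin{example}\label{example}
Let $\Omega=A=\{0,1\}$, and let $\delta_\omega$ be the point mass at $\omega$. The sender gets $1$ if $a=\omega$ and $0$ otherwise, and $u_R(a,\omega)=a(1-\omega)$. If $\delta_1\in P$, every mixed action gives the receiver a worst-case payoff of $0$, so all are optimal. Taking $P=\Delta(\Omega)$ gives $v(\delta_0)=v(\delta_1)=1$. As $v\le1$, it follows that $\hat v(p_0)=1$.

Suppose that $V(\Pi)=1$. Then every posterior of every $\pi\in\Pi$ is a point mass, so each convex set $P_m^\Pi$ is a singleton. One of these sets is $\{\delta_0\}$. There the receiver strictly prefers action $1$ and the sender gets $0$, a contradiction. Hence $W(\Pi)\le V(\Pi)<1$ for every $\Pi$.\footnote{In particular, the exact implementation asserted in \citet[Proposition 3.6]{cheng2021} fails here. The sets $\Delta(\Omega)$ and $\{\delta_1\}$, with weights $p_0(0)$ and $p_0(1)$ and selected points $\delta_0$ and $\delta_1$, are assigned the value $1$ there. The construction would have to split $\delta_0$ into posteriors whose convex hull is $\Delta(\Omega)$.}
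\end{example}

\section{The Construction}\label{construction}

\subsection{One-step Construction of an Ambiguous Device}

A \emph{plan at $p$} is a finite list $(\lambda_i,p_i,P_i,f_i)_{i=1}^n$, with positive weights $\lambda_i$ summing to one, such that
\[
p_i\in P_i\in\K,\qquad f_i\in\bar f(P_i),\qquad \sum_i\lambda_ip_i=p.
\]
Its \emph{payoff} is $\sum_i\lambda_iu_S(f_i,p_i)$.

\begin{proposition}\label{implement}
If a plan at $p_0$ has payoff $w$ and $0<\eps<\frac12\min_\omega p_0(\omega)$, then some ambiguous device $\Pi$ satisfies $W(\Pi)\ge(1-\eps)w-\eps B$.
\end{proposition}

\begin{proof}
Take two messages $i^+,i^-$ for each $i$, and one more message $*$. For each parameter $(t,q_1,\dots,q_n)\in[0,1]\times P_1\times\dots\times P_n$, put
\begin{equation}\label{device}
\begin{aligned}
x_{i^+}&=\lambda_i\big[(1-\eps)\,t\,p_i+\eps^2q_i\big],\\
x_{i^-}&=\lambda_i\big[(1-\eps)(1-t)\,p_i+\eps^2q_i\big],\\
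x_*&=\eps p_0-2\eps^2\textstyle\sum_i\lambda_iq_i.
\end{aligned}
\end{equation}
These vectors sum to $p_0$. All are nonnegative and nonzero; for the last one, note that $x_*(\omega)\ge\eps(p_0(\omega)-2\eps)>0$. So they form a probabilistic device that uses every message. The set $\Pi$ of all these devices is an affine image of a compact convex set, and is therefore an ambiguous device.

The posterior at $i^+$ or $i^-$ is a convex combination of $p_i$ and $q_i$, so it lies in $P_i$. It equals $q_i$ at $i^+$ when $t=0$, and at $i^-$ when $t=1$. Since $q_i$ ranges over $P_i$,
\[
P^\Pi_{i^+}=P^\Pi_{i^-}=P_i.
\]
Hence it is optimal for the receiver to play $f_i$ after both messages. Complete this response $\mathbf f$ with any element of $\bar f(P^\Pi_*)$.

For every $\pi\in\Pi$, the terms of \eqref{device} in $p_1,\dots,p_n$ contribute exactly $(1-\eps)w$ to $U(\pi,\mathbf f)$, because $t+(1-t)=1$. What remains are the two copies of each $\eps^2\lambda_iq_i$ and the vector $x_*$. These are nonnegative and have total mass $\eps$, so they contribute at least $-\eps B$.
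\end{proof}

\subsection{From the Device to the Concave Closure}

The proof needs one standard fact. A real-valued concave function on a convex subset of Euclidean space has, at each relative interior point, an affine majorant that equals it at that point \citep[Theorem 23.4]{rockafellar1970}.

\begin{proof}[Proof of Theorem \ref{concave}]
Let $H\ge v$ be affine. Take any ambiguous device $\Pi$, any $\pi\in\Pi$ and any $\mathbf f\in F(\Pi)$. Since $p_m^\pi\in P_m^\Pi$ and $f_m\in\bar f(P_m^\Pi)$, the definition of $v$ gives
\[
U(\pi,\mathbf f)\le\sum_m\tau_\pi(m)\,v(p_m^\pi)\le\sum_m\tau_\pi(m)\,H(p_m^\pi)=H(p_0).
\]
Thus $V(\Pi)\le\hat v(p_0)$.

For the other direction, let $c(p)\in[-B,B]$ be the supremum of the payoffs of plans at $p$. Plans of length one show that $c\ge v$. Two plans can be mixed by joining their lists and rescaling their weights, so $c$ is concave. As $p_0$ has full support, there is an affine $H\ge c\ge v$ with $H(p_0)=c(p_0)$. Hence $\hat v(p_0)\le c(p_0)$. Letting $\eps\to0$ in Proposition \ref{implement} gives $c(p_0)\le\sup_\Pi W(\Pi)$. Altogether,
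\[
\hat v(p_0)\le c(p_0)\le\sup_\Pi W(\Pi)\le\sup_\Pi V(\Pi)\le\hat v(p_0).\qedhere
\]
\end{proof}

The theorem also holds for any fixed finite message set with at least $2|\Omega|+1$ elements. Indeed, optimizing the weights of a given plan at $p_0$ is a linear program over the polytope $\{\lambda\ge0:\sum_i\lambda_ip_i=p_0\}$. An optimal vertex has at most $|\Omega|$ positive weights, and \eqref{device} uses $2n+1$ messages for a plan of length $n$.

It remains to check that the maxima in the definition of $v$ and in the corollary exist. The proof of the theorem did not use this.

\begin{proof}[Proof of Corollary \ref{bayesian}]
By Blaschke's selection theorem, $\K$ is compact in the Hausdorff metric \citep[Section 1.8]{schneider2014}. The map $(f,P)\mapsto\min_{q\in P}u_R(f,q)$ is continuous. Hence the triples $(p,P,f)$ with $p\in P$ and $f\in\bar f(P)$ form a closed subset of the compact space $\Delta(\Omega)\times\K\times\Delta(A)$. The corresponding pairs $(p,u_S(f,p))$ form a compact set $G\subset\R^\Omega\times\R$. It follows that $v(p)=\max\{y:(p,y)\in G\}$ and that $v$ is upper semicontinuous.

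The convex hull of $G$ is also compact, so some plan at $p_0$ has payoff $c(p_0)=\hat v(p_0)$. The distribution $\tau=\sum_i\lambda_i\delta_{p_i}$ built from this plan has mean $p_0$ and satisfies $\mathbb E_\tau[v]\ge\hat v(p_0)$. Conversely, every $\tau$ with mean $p_0$ satisfies $\mathbb E_\tau[v]\le H(p_0)$ for every affine $H\ge v$, and so $\mathbb E_\tau[v]\le\hat v(p_0)$.
\end{proof}

\end{document}
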